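# NO-GAP SECOND ORDER CONDITIONS IN THE ENERGY NORM FOR A CLASS OF SINGULAR PARABOLIC BOUNDARY CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of a semilinear heat equation with smooth data and convex terminal cost in any dimension $N\ge2$. The control depends on space and time, obeys box constraints, and enters both the boundary condition and the cost affinely. The state is constrained pointwise on the controlled boundary. Suppose that the cost per unit of heat flux has a positive derivative with respect to the state on the switching set, and that the control bounds are uniformly inactive near the contact set of the state. We prove that a stationary control then has quadratic growth in the energy norm if and only if the second variation is positive on the critical cone in $H^{-1/2,-1/4}$. No extended cone, no curvature term and no assumption on the geometry of the bang, singular or contact regions is needed. If the state constraint is inactive, the sign condition is itself necessary for strong quadratic growth, except possibly at the initial and final times.

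**Key words.** Boundary control, semilinear parabolic equations, singular controls, pointwise state constraints, no-gap second order conditions, capacity

**AMS subject classifications.** 49K20, 35K58, 31C25

## 1. Introduction

Raymond and Tröltzsch [21] established second order sufficient conditions for semilinear parabolic control problems with pointwise state constraints. They sought conditions as close as possible to necessary ones, and they determined case by case how far their method reaches. It requires continuity of the linearized constraint, and continuity and coercivity of the Hessian of the Lagrangian, all in the $L^2$-norm of the control. For boundary controls, including the bilinear controls of [21, section 7.3], this excludes pointwise state constraints up to the boundary in every dimension. If the cost is also affine in the control, then the term that should provide coercivity is absent as well.

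With a Tikhonov term, the sufficient conditions were improved by Casas, de los Reyes and Tröltzsch [7]. They were extended to dimensions two and three by Krumbiegel and Rehberg [16] and by Casas, Mateos and Rösch [9], who leave the case without a Tikhonov term open. Casas, Chrysafinos and Mateos [6] treat Neumann controls for a special class of systems, again with a Tikhonov term. For unregularized problems without state constraints, Casas [5] and Casas and Mateos [8] give sufficient conditions on extended cones. Casas, Wachsmuth and Wachsmuth [10] study bilinear bang-bang controls.

Conditions that are both necessary and sufficient are rarer. Christof and Wachsmuth [11] obtain them in terms of an abstract curvature functional, which they evaluate for bang-bang controls with a regular switching set. Aronna, Bonnans and Kröner [1] use the Goh transformation for controls depending only on time, with state constraints that are integrated in space and finitely many arcs.

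We consider control-affine boundary controls depending on space and time. Let $\kappa$ be the derivative, with respect to the state, of the cost per unit of heat flux. Under the general assumptions of section 2, we prove the following for a stationary control.

- Suppose that $\kappa>0$ on the switching set and that the adjoint state is bounded on the boundary. Then positivity of the second variation on the critical cone in $H^{-1/2,-1/4}$ implies quadratic growth in the energy norm, among all feasible controls whose states are uniformly close (Theorem 6.1).
- Suppose also that the control bounds are uniformly inactive near the contact set. Then the same condition is necessary, even for growth in an $L^\infty$-neighbourhood of the control (Theorem 6.2).
- If the contact set is empty, then growth of the first kind forces $\kappa>0$ on the switching set for $0<t<T$ (Theorem 6.4).

The switching set and the contact set need not have any regularity. To our knowledge, no explicit no-gap condition of this generality was available for such problems, even without state constraints. The sign condition holds for convective or radiative cooling at a fixed price. It fails if the cost does not contain the control, and we do not characterize optimality in that case.

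The main point is that the box constraints contribute no curvature term, although critical directions may be singular measures. Inner variations show that the control has exactly the regularity needed to be quasi-continuous. The switching function has modulus of continuity $r\log(1/r)$, and the divergence of $\int_0 dr/(r\log(1/r))$ is just enough to mollify measures of finite energy at negligible cost. The state constraint is then restored by a discontinuous feedback.

Several ingredients come from elsewhere. The sufficiency proof follows the usual scheme for Legendre forms [2]. Mazari and Privat [19] used the principal part of the second variation to decide whether optimal Robin coefficients in elliptic problems are bang-bang. Our use of capacity goes back to Mignot [20], and our bound for the multiplier is of Lewy–Stampacchia type [18].

Sections 2 and 3 contain the problem and the first order conditions. Section 4 provides estimates for states and adjoint states. Regularity of the control and approximation of critical directions are treated in section 5. The main theorems are in section 6, and examples are in section 7.

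## 2. The control problem

Let $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, where $\Gamma=\partial\Omega$. Problem **(P)** is to minimize

$$J(u)=\int_{\overline Q}F(\cdot,y)\,d\mu+\int_Qf(\cdot,y)+\int_\Omega f_T(\cdot,y(T))+\int_\Sigma\big(g_0(\cdot,y)+u\,g_1(\cdot,y)\big)$$

subject to

$$y_t-\Delta y+d(\cdot,y)=0\ \text{ in }Q,\qquad \partial_\nu y+b_0(\cdot,y)=u\,b_1(\cdot,y)\ \text{ on }\Sigma,\qquad y(0)=y_o,\tag{2.1}$$

$$u\in U_{ad}=\{u\in L^\infty(\Sigma):0\le u\le1\},\qquad y\le\psi\ \text{ on }\overline\Sigma.\tag{2.2}$$

Other smooth control bounds reduce to these by an affine substitution. If $\psi_t-\Delta\psi+d(\cdot,\psi)\ge0$ and $y_o\le\psi(\cdot,0)$, the maximum principle makes the state constraint equivalent to $y\le\psi$ on all of $\overline Q$.

Let $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. We fix a feasible pair $(\bar y,\bar u)$ with $\bar y\in W(0,T)\cap C(\overline Q)$. A bar over a function denotes evaluation at $\bar y$. The following **general assumptions** hold throughout.

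**(A1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain of class $C^\infty$. The functions $d,f,F,f_T,b_i,g_i,\psi,y_o$ are of class $C^\infty$ up to the boundary, and $\psi$ is defined on $\overline Q$.

**(A2)** $\mu$ is a finite signed measure with compact support in $\Omega\times(0,T]$, and $y_o<\psi(\cdot,0)$ on $\Gamma$.

**(A3)** $\bar b_1>0$ on $\overline\Sigma$, and $\bar f_{T,yy}\ge0$ in $\Omega$.

Our results concern only states uniformly close to $\bar y$. We may therefore modify the data outside a neighbourhood of the graph of $\bar y$, so that they and all their derivatives are bounded and $\inf b_1>0$. Then each $u\in U_{ad}$ has a unique state $y_u\in W(0,T)\cap C(\overline Q)$, see [4].

We write $c,C$ for generic positive constants and $\|\cdot\|_\infty$ for supremum norms. The energy norm is

$$\|z\|_E=\max_{0\le t\le T}\|z(t)\|_{L^2(\Omega)}+\|\nabla z\|_{L^2(Q)}.$$

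Distances and balls in $\overline Q$ refer to the metric $|x-x'|+|t-t'|^{1/2}$. A function is *log-Lipschitz* if it has modulus of continuity $C\omega(r)$, where $\omega(r)=r\log(2+1/r)$. By $\mathcal H$ we denote the Hölder space of exponent $3/4$ on $\overline\Sigma$.

Let $V=H^{1/2,1/4}(\Sigma)$, with

$$\|\zeta\|_V^2=\int_\Sigma\zeta^2+\int_0^T\!\!\iint_{\Gamma\times\Gamma}\frac{|\zeta(x,t)-\zeta(x',t)|^2}{|x-x'|^{N}}+\int_\Gamma\iint_{(0,T)^2}\frac{|\zeta(x,t)-\zeta(x,t')|^2}{|t-t'|^{3/2}},$$

and let $X=V^*=H^{-1/2,-1/4}(\Sigma)\supset L^2(\Sigma)$. We use the following standard facts.

**(V1)** $C_c^\infty(\Sigma)$ is dense in $V$, and $V$ embeds compactly in $L^2(\Sigma)$. Multiplication is continuous from $\mathcal H\times V$ to $V$, hence from $\mathcal H\times X$ to $X$. Multiplication by $1_{\{t<s\}}$ is bounded on $V$ and strongly continuous in $s\in[0,T]$. For functions supported in a fixed compact part of a chart, the squared norms of $V$ and $X$ are equivalent to $\int\Pi^{\pm1}|\hat\zeta|^2\,d\xi\,d\tau$, where $\Pi=1+|\xi|+|\tau|^{1/2}$.

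**(V2)** Composition with a Lipschitz function maps bounded subsets of $V$ to bounded subsets. The map $\zeta\mapsto\zeta^+$ is continuous, the truncations of $\zeta$ at levels $\pm n$ converge to $\zeta$, and $V\cap L^\infty$ is an algebra.

**(V3)** $V$ is a regular Dirichlet space, so the theory of [14, Chapter 2] applies. A set of capacity zero is called polar, and "q.e." means outside a polar set. We identify elements of $V$ with their quasi-continuous representatives. A nonnegative $m\in X$ is a measure that does not charge polar sets, and $\langle m,\zeta\rangle=\int\zeta\,dm$. Every nonpolar Borel set carries such a measure $m\ne0$. If $D\subset\Sigma$ is relatively closed, then $C_c^\infty(\Sigma\setminus D)$ is dense in $\{\zeta\in V:\zeta=0\text{ q.e. on }D\}$.

LEMMA 2.1. *Suppose that $0\le n_k\le m_k$, that $m_k$ converges in $X$, and that $n_k\to n$ as distributions. Then $n_k\to n$ in $X$.*

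*Proof.* We have $|\langle n_k,\zeta\rangle|\le\langle m_k,|\zeta|\rangle$, so $n_k\rightharpoonup n$ in $X$. The Riesz representatives $\zeta_k$ of $n_k-n$ tend to zero weakly in $V$, hence strongly in $L^2$. Thus $|\zeta_k|\rightharpoonup0$ in $V$, and
$$\|n_k-n\|_X^2\le\langle m_k,|\zeta_k|\rangle-\langle n,\zeta_k\rangle\to0.\qquad\square$$

## 3. First order optimality conditions

We freeze the reference control and put

$$b=b_0-\bar ub_1,\qquad g=g_0+\bar ug_1,\qquad \rho=g_1/b_1,\qquad \kappa=\bar\rho_y.$$

Thus $\rho$ is the cost per unit of flux. For $u\in U_{ad}$ define

$$e_u=y_u-\bar y,\qquad w_u=b_1(\cdot,y_u)(u-\bar u).$$

The boundary integrand of $J$ equals $g(\cdot,y_u)+\rho(\cdot,y_u)w_u$, and

$$(\partial_t-\Delta)e_u+d(\cdot,y_u)-\bar d=0,\qquad \partial_\nu e_u+b(\cdot,y_u)-\bar b=w_u,\qquad e_u(0)=0.\tag{3.1}$$

Let $L=\partial_t-\Delta+\alpha$ and $B=\partial_\nu+\beta$, where $\alpha=\bar d_y$ and $\beta=\bar b_y$. The linearized state $z_w$ solves $Lz=0$, $Bz=w$, $z(0)=0$. The first variation of $J$ is

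$$\ell(w)=\langle w,\bar\rho\rangle+j(z_w),\qquad j(z)=\int\bar F_yz\,d\mu+\int_Q\bar f_yz+\int_\Omega\bar f_{T,y}z(T)+\int_\Sigma\bar g_yz.$$

The *contact set* $K=\{(x,t)\in\overline\Sigma:\bar y=\psi\}$ is a compact subset of $\Gamma\times(0,T]$. For a finite measure $\lambda\ge0$ on $K$, the adjoint state $p\in L^1(0,T;W^{1,1}(\Omega))$ is the solution of

$$-p_t-\Delta p+\alpha p=\bar f_y+\bar F_y\mu,\qquad\partial_\nu p+\beta p=\bar g_y+\lambda,\qquad p(T)=\bar f_{T,y}.$$

This means that

$$\int_Qp\,Lz+\int_\Sigma p\,Bz=j(z)+\int z\,d\lambda\tag{3.2}$$

for all $z\in W(0,T)$ with $z(0)=0$ and with $Lz$ and $Bz$ bounded. The *switching function* is $\phi=\bar\rho+p|_\Sigma$.

From now on $\bar u$ is assumed to be *stationary*: we fix $\lambda$ such that

$$\phi\,(u-\bar u)\ge0\quad\text{a.e. on }\Sigma,\ \text{ for all }u\in U_{ad}.\tag{3.3}$$

The reduced Lagrangian is $\mathcal L(u)=J(u)+\int(y_u-\psi)\,d\lambda$.

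The *switching set* $Z$ is the compact set of points of $\overline\Sigma$ that have no neighbourhood on which $|\phi|$ is essentially bounded away from zero. If $\phi$ is continuous, then $Z=\{\phi=0\}$. The following conditions are assumed only where stated.

**(L)** $\kappa>0$ on $Z$.

**(B)** $p|_\Sigma\in L^\infty(\Sigma)$.

**(R)** There are $\varepsilon_0>0$ and a relatively open set $O\subset\Gamma\times(0,T]$ containing $K$ such that $\varepsilon_0\le\bar u\le1-\varepsilon_0$ a.e. on $O$.

Condition (L) takes the place of the strengthened Legendre condition. Condition (R) holds trivially if $K=\emptyset$, and it implies (B) by Lemma 4.2 below. It also implies the linearized Slater condition, since lowering $\bar u$ on $O$ produces a nonpositive linearized state that is negative on $K$. Under (R), every local solution is therefore stationary [4, 21].

## 4. Estimates for the state, the adjoint state and the Lagrangian

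In the first lemma, $\alpha$ and $\beta$ may be arbitrary bounded functions. The constants depend on them only through their bounds.

LEMMA 4.1. *There is a weight $\pi(t)=\exp(-\Lambda t)$ with the following property. If $z\in W(0,T)$, $z(0)=0$, $Lz\in L^2(Q)$ and $Bz\in L^2(\Sigma)$, then*

$$\|z\|_V+\|Bz\|_X\le C\big(\|z\|_{L^2(0,T;H^1)}+\|Lz\|_{L^2(Q)}\big),\tag{4.1}$$

$$\|z\|_E^2\le C\sup_{0\le s\le T}\int_{\Sigma\cap\{t<s\}}\pi\,z\,Bz+C\|Lz\|_{L^2(Q)}^2.\tag{4.2}$$

*The map $w\mapsto z_w$ extends to $X$. The norms $\|w\|_X$, $\|z_w\|_V$, $\|z_w\|_E$ and $\|z_w\|_{L^2(0,T;H^1)}$ are equivalent, and*

$$\langle w,\pi z_w\rangle\ge c\|w\|_X^2.\tag{4.3}$$

*This map is compact from $X$ to $L^2(Q)$.*

*Proof.* For solutions of the homogeneous heat equation with zero initial value, the $L^2(0,T;H^1)$-norm is equivalent to the $H^{1,1/2}(Q)$-norm. It controls the trace in $V$ and the normal derivative in $X$ [12, section 2]. To deduce (4.1), subtract from $z$ the $W^{2,1}_2$-solution of the heat equation with source $Lz-\alpha z$ and zero Neumann and initial data.

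For large $\Lambda$, testing with $\pi z$ gives (4.2), and also $\langle w,\pi z_w\rangle\ge c\|z_w\|^2_{L^2(0,T;H^1)}$. By (V1), the supremum in (4.2) is at most $C\|Bz\|_X\|z\|_V$. Together with (4.1), this yields the equivalences and (4.3). Compactness follows from the Aubin–Lions lemma, because $\partial_tz_w$ is controlled in $L^2(0,T;H^{-1}(\Omega))$. □

We also use the interior estimate [17, Chapter III]

$$\|z\|_{C(D)}\le C\big(\|z\|_{L^2(Q)}+\|Lz\|_{L^\infty(D')}\big).\tag{4.4}$$

Here $z(0)=0$, the set $D\subset\Omega\times[0,T]$ is compact, and $D'$ is a compact neighbourhood of $D$ in $\Omega\times[0,T]$. In particular, $\ell$ is continuous on $X$.

LEMMA 4.2. (i) *The states $y_u$, $u\in U_{ad}$, are uniformly bounded and uniformly log-Lipschitz. If controls converge weakly in $L^2(\Sigma)$, their states converge uniformly.*

(ii) *On compact subsets of $\overline Q\setminus(\operatorname{supp}\lambda\cup\operatorname{supp}\mu)$, the function $p$ is log-Lipschitz and $\nabla p\in L^q$ for all $q<\infty$.*

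(iii) *If $\bar u>0$ a.e. near $K$, then* (B) *holds. If* (B) *holds, then $p$ is bounded outside every neighbourhood of $\operatorname{supp}\mu$.*

(iv) *If* (R) *holds, then $\phi$ is log-Lipschitz on $\overline\Sigma$ and vanishes on $O$.*

*Proof.* The Neumann heat kernel satisfies [13]

$$|\partial_t^i\nabla_x^jG(x,x',t)|\le Ct^{-(N+2i+j)/2}\exp(-c|x-x'|^2/t),\qquad 2i+j\le2.$$

At distance $\delta$ from the pole, $G$ is therefore at most $C\delta^{-N}$. Its increment over a distance $r\le c\delta$ is at most $Cr\delta^{-N-1}$. A ball of radius $\delta$ meets $\Sigma$ in a set of measure at most $C\delta^{N+1}$. Splitting the integrals at $\delta=Cr$ shows that boundary and volume potentials of bounded densities are log-Lipschitz. Their gradients grow at most logarithmically at $\Gamma$.

Since $\int_\Omega G\,dx'=1$, the solution $v$ generated by a log-Lipschitz initial value satisfies
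$$|v(t)-v(0)|+\sqrt t\,|\nabla v|+t|v_t|\le C\omega(\sqrt t).$$
Hence $v$ is log-Lipschitz too. This proves the bounds in (i). The convergence follows by compactness and uniqueness, since (2.1) is affine in $u$.

For (ii), represent $p$ by backward potentials, counting $-\alpha p$ and $-\beta p$ among the densities. The kernels are weakly singular, so finitely many substitutions on shrinking neighbourhoods show that $p$ is bounded away from the supports of the measures. The preceding estimates then apply.

For (iii), let $p^\lambda\ge0$ solve the adjoint equation with $\lambda$ as its only datum. By the proof of (ii), $p-p^\lambda$ is bounded away from $\operatorname{supp}\mu$, and $p^\lambda$ is bounded away from $K$. Where $\bar u>0$, (3.3) gives $p\le-\bar\rho$. This proves the first assertion.

Now assume (B). Given a smooth $v\ge0$, solve $Lz=v$ with zero Dirichlet and initial data. Then $z\ge0$ and $\partial_\nu z\le0$, and integration of the equation gives $\|\partial_\nu z\|_{L^1(\Sigma)}\le C\|v\|_{L^1(Q)}$. Hence
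$$\int_Qp^\lambda v=-\int_\Sigma p^\lambda\partial_\nu z\le C\|v\|_{L^1(Q)},$$
so $p^\lambda\in L^\infty(Q)$.

Finally, (R) and (3.3) give $\phi=0$ on $O$. Thus (iv) follows from (i) and (ii). □

Under (B) we define the *second variation*

$$\mathcal Q(w)=2\langle w,\kappa z_w\rangle+\mathcal Q_0(z_w),$$

$$\mathcal Q_0(z)=\int\bar F_{yy}z^2d\mu+\int_Q(\bar f_{yy}-p\bar d_{yy})z^2+\int_\Omega\bar f_{T,yy}z(T)^2+\int_\Sigma(\bar g_{yy}-p\bar b_{yy})z^2.$$

It is continuous on $X$ by Lemmas 4.1, 4.2(iii) and (4.4). If $h$ is bounded and $\phi h=0$, then $\mathcal Q(\bar b_1h)$ is the usual Hessian of the Lagrangian in the direction $h$. Indeed, $\bar g_{1,y}+p\bar b_{1,y}=\kappa\bar b_1+\phi\bar b_{1,y}$.

LEMMA 4.3. *Assume* (B). *Let $u\in U_{ad}$, $e=e_u$ and $w=w_u$. The quantities $\|e\|_E$, $\|e\|_V$, $\|w\|_X$ and $\|u-\bar u\|_X$ are uniformly equivalent, and*

$$\|e-z_w\|_E+\|e-z_w\|_V\le C\|e\|_\infty\|w\|_X,\tag{4.5}$$

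$$|J(u)-J(\bar u)-\ell(w)|\le C(\|e\|_\infty+\|w\|_X)\|w\|_X,\tag{4.6}$$

$$\Big|\mathcal L(u)-\mathcal L(\bar u)-\int_\Sigma\phi w-\tfrac12\mathcal Q(w)\Big|\le C\|e\|_\infty\|w\|_X^2.\tag{4.7}$$

*Proof.* By the mean value theorem, (3.1) is a linear equation with uniformly bounded coefficients. The functions $b_1(\cdot,y_u)^{\pm1}$ are bounded in $\mathcal H$. Lemma 4.1 and (V1) therefore give the equivalences.

Both $L(e-z_w)$ and $B(e-z_w)$ are bounded pointwise by $Ce^2$, so (4.5) follows from (4.1) and (4.2). Applying (4.4) first to $e$ and then to $e-z_w$, we also get
$$\|e\|_{C(D)}\le C\|w\|_X,\qquad\|e-z_w\|_{C(D)}\le C\|e\|_\infty\|w\|_X.$$

The remainder $R=\rho(\cdot,y_u)-\bar\rho-\kappa e$ satisfies $|R|\le Ce^2$ and, for $a,a'\in\overline\Sigma$,
$$|R(a)-R(a')|\le C\|e\|_\infty\big(|e(a)-e(a')|+|e(a)|\operatorname{dist}(a,a')^{3/4}\big).$$
Hence $\|R\|_V\le C\|e\|_\infty\|e\|_V$. A first order expansion now gives (4.6). A second order expansion, combined with (3.2) for $z=e$, gives

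$$\mathcal L(u)-\mathcal L(\bar u)=\int_\Sigma(\phi+\kappa e+R)\,w+\tfrac12\mathcal Q_0(e)+O(\|e\|_\infty\|w\|_X^2).$$

The estimates above allow us to drop $R$ and to replace $e$ by $z_w$. This proves (4.7). □

LEMMA 4.4. *Assume* (B) *and* (L). *There is a continuous quadratic form $\tilde{\mathcal Q}$ on $X$ that agrees with $\mathcal Q$ on elements supported in $Z$ and satisfies*

$$\tilde{\mathcal Q}(w)\ge c\|w\|_X^2-C\|z_w\|_{L^2(Q)}^2.\tag{4.8}$$

*Moreover, if $u\in U_{ad}$ and $\|e_u\|_\infty$ is small enough, then*

$$\mathcal L(u)-\mathcal L(\bar u)\ge\tfrac12\int_\Sigma|\phi w_u|+\tfrac12\tilde{\mathcal Q}(w_u)-C\|e_u\|_\infty\|w_u\|_X^2,\tag{4.9}$$

$$\mathcal L(u)-\mathcal L(\bar u)\ge c\|u-\bar u\|_X^2-C\|e_u\|^2_{L^2(0,T;H^{-1}(\Omega))}.\tag{4.10}$$

*Proof.* Choose $\kappa_0>0$ with $\kappa>\kappa_0$ on $Z$. Define $\tilde{\mathcal Q}$ by replacing $\kappa$ with $\tilde\kappa=\max\{\kappa,\kappa_0\}$. Then $\tilde\kappa=\kappa$ near $Z$, and $|\tilde\kappa-\kappa|\le C|\phi|$ a.e.

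For a smooth function $a\ge\kappa_0/2$ on $\overline Q$ and $z=z_w$, testing with $az$ gives

$$\begin{aligned}\langle w,az\rangle&=\int_Q\Big(a|\nabla z|^2+z\nabla a\cdot\nabla z+(\alpha a-\tfrac12a_t)z^2\Big)+\tfrac12\int_\Omega(az^2)(T)+\int_\Sigma\beta az^2\\&\ge\tfrac{\kappa_0}4\|z\|^2_{L^2(0,T;H^1)}-C_a\|z\|^2_{L^2(Q)}.\end{aligned}\tag{4.11}$$

Since $\tilde\kappa$ is log-Lipschitz, we can make $\|a-\tilde\kappa\|_{\mathcal H}$ arbitrarily small. The error $\langle w,(\tilde\kappa-a)z\rangle$ is then absorbed by (4.1). By (A3) and (4.4),
$$\mathcal Q_0(z)\ge-C\big(\|z\|_{L^2(Q)}^2+\|z\|_{L^2(\Sigma)}^2\big),$$
and the boundary term is absorbed by the trace inequality. This proves (4.8).

We have $\phi w_u\ge0$ by (3.3), and $\|z_{w_u}\|_\infty\le\|e_u\|_\infty+C\|e_u\|_\infty^2$. Thus
$$|\tilde{\mathcal Q}(w_u)-\mathcal Q(w_u)|\le C\|e_u\|_\infty\int_\Sigma\phi w_u,$$
and (4.9) follows from (4.7). Finally, (4.10) follows from (4.5), (4.8), (4.9) and Ehrling's inequality for $H^1\subset L^2\subset H^{-1}$. □

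## 5. Regularity of the control and approximation of directions

THEOREM 5.1. *Suppose that* (4.10) *holds whenever $u\in U_{ad}$ and $\|e_u\|_\infty$ is small. Then $\chi\bar u\in V$ for all $\chi\in C_c^\infty(\Sigma\setminus\operatorname{supp}\lambda)$.*

*If also $\lambda=0$, then $\bar u$ belongs to the isotropic space $H^{1/2}_{loc}(\Sigma)$. In that case $\bar u$ is constant on every connected open subset of $\Sigma$ on which it takes only the values $0$ and $1$ a.e.*

*Proof.* We use two types of smooth families $\Theta_s$ of diffeomorphisms of $\overline Q$. Both are the identity for $s=0$ and near $t=0,T$.

- (a) For each $t$, $\Theta_s(\cdot,t)$ is the flow of a spatial vector field that is tangent to $\Gamma$ and vanishes near $\operatorname{supp}\lambda\cup\operatorname{supp}\mu$.
- (b) $\Theta_s(x,t)=(x,t+s\chi_0(t))$, where $\chi_0\in C_c^\infty(0,T)$.

Put $u_s=\bar u\circ\Theta_s\in U_{ad}$, and write its state as $Y_s\circ\Theta_s$.

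*Step 1. Dependence on $s$.* After the change of variables, $Y_s$ solves a weak parabolic problem with the fixed control $\bar u$. All other coefficients are smooth in $(s,x,t)$. Fix $q>N+2$ and let

$$\mathcal W=L^q(0,T;W^{1,q}(\Omega))\cap W^{1,q}(0,T;W^{1,q'}(\Omega)^*).$$

This space embeds in $C^\eta(\overline Q)$ for some $\eta\in(0,1)$, with respect to the Euclidean distance. The Neumann heat operator is an isomorphism from $\{z\in\mathcal W:z(0)=0\}$ onto $L^q(0,T;W^{1,q'}(\Omega)^*)$, by maximal regularity [15]. The terms containing $\alpha$ and $\beta$ are compact perturbations that preserve injectivity. By the implicit function theorem, $s\mapsto Y_s\in\mathcal W$ is smooth near $0$. Write $Y_s=\bar y+sY'+O(s^2)$.

Since $\nabla\bar y\in L^2(Q)$ and $\bar y_t\in L^2(0,T;H^{-1})$, both types satisfy

$$\|e_{u_s}\|_{L^2(0,T;H^{-1})}\le C|s|.\tag{5.1}$$

The function $s\mapsto J(u_s)$ is smooth. For the Lebesgue integrals, this follows by changing variables. For the integral against $\mu$, it follows from interior regularity, which makes $Y_s(x,t)$ jointly smooth for $x\in\Omega$ and $t>0$.

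For type (a), $\int y_{u_s}d\lambda=\int Y_s\,d\lambda$ is smooth as well. For type (b), recall that $\bar y\le\psi$ on $\overline\Sigma$, with equality on $K$. Hence, on $K$,

$$y_{u_s}+y_{u_{-s}}-2\bar y\le\psi\circ\Theta_s+\psi\circ\Theta_{-s}-2\psi+s(Y'\circ\Theta_s-Y'\circ\Theta_{-s})+Cs^2\le C|s|^{1+\eta}.$$

We add (4.10) for $u_s$ and $u_{-s}$ and use (5.1). The result is

$$\|u_s-\bar u\|_X^2\le\begin{cases}Cs^2&\text{for type (a), and for type (b) if }\lambda=0,\\ C|s|^{1+\eta}&\text{for type (b).}\end{cases}$$

*Step 2. Localization.* We may assume that $\chi$ has small support in a chart. Put $v=\chi\bar u$, and choose $\Theta_s$ to be a coordinate translation near $\operatorname{supp}\chi$. The corresponding difference of $v$ equals $\chi(u_s-\bar u)$, up to $O(s)$ in $L^2$. Therefore

$$\int|\exp(is\xi_j)-1|^2\,\Pi^{-1}|\hat v|^2\le Cs^2,\qquad\int|\exp(is\tau)-1|^2\,\Pi^{-1}|\hat v|^2\le C|s|^{1+\eta}.$$

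Divide the first inequality by $s^2$ and let $s\to0$. Integrate the second against $s^{-2}ds$ near $0$. We obtain
$$\int(1+|\xi|^2+|\tau|)\,\Pi^{-1}|\hat v|^2<\infty,$$
that is, $v\in V$.

If $\lambda=0$, we may replace $|\tau|$ by $\tau^2$ in this integral. Then $v\in H^{1/2}(\mathbb R^N)$. For a function with values in $\{0,1\}$, this regularity means that $\iint|\bar u(a)-\bar u(a')|\,|a-a'|^{-N-1}$ is locally finite. Such a function is locally constant [3]. □

LEMMA 5.2. *Assume* (R) *and* (L). *Then $\lambda\in X$, and*

$$\ell(w)=\langle w,\phi\rangle-\langle\lambda,z_w\rangle\quad\text{for all }w\in X.\tag{5.2}$$

*Moreover, $\lambda$ has a density on $\Sigma$, which is bounded on $\{t\le T-\delta\}$ for each $\delta>0$.*

*Proof.* For bounded $w$, (3.2) gives $\int z_w\,d\lambda=\langle w,\phi\rangle-\ell(w)$, and $\phi\in V$ by Lemma 4.2(iv). By $W^{2,1}_q$-regularity for the Dirichlet problem, every $\zeta\in C^\infty(\overline\Sigma)$ vanishing near $t=0$ is the trace of such a $z_w$. Lemma 4.1 now gives $|\int\zeta\,d\lambda|\le C\|\zeta\|_V$. By (V1), $\lambda$ does not charge $\{t=T\}$, and so $\lambda\in X$. Formula (5.2) follows by density.

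Since $K\subset Z$, condition (L) gives $\rho(\cdot,\psi)\ge\bar\rho$ on $\overline\Sigma$ near $K$. Let $\Psi$ be a smooth extension of $\rho(\cdot,\psi)$ to $\overline Q$. Take $\chi=\chi_1(x,t)\chi_2(t)$ with smooth nonnegative factors. Here $\chi_1$ equals $1$ near $K$ and is supported in a small neighbourhood of $K$, while $\chi_2$ equals $1$ on $[0,T-\delta]$ and vanishes near $T$.

Note that $\nabla\chi=0$ near $K$. By Lemma 4.2, the function $\chi(p+\Psi)$ therefore solves the backward heat equation with a source in $L^q(Q)$, $q>N+2$. Subtract the $W^{2,1}_q$-solution with the same source and zero Dirichlet and terminal data. Its normal derivative is bounded. The difference $P$ satisfies

$$-P_t-\Delta P=0,\qquad P(T)=0,\qquad\partial_\nu P=m:=\chi\lambda+m_0,\qquad m_0\in L^\infty(\Sigma).$$

By duality, $P$ is the solution for $m\in X$ given by Lemma 4.1 with time reversed. Since $\phi=0$ on $O$, its trace is $\chi(\rho(\cdot,\psi)-\bar\rho)$. This trace is continuous and nonnegative, and it vanishes on $K$. In particular, $P\ge0$ in $Q$.

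Define a concave function $\gamma_n$ by $\gamma_n(0)=0$ and $\gamma_n'(s)=\min\{1,(1-ns)^+\}$. Let $\zeta\ge0$ be smooth on $\overline Q$, with $\partial_\nu\zeta=0$, and let it vanish near $t=0,T$. Testing with $\zeta\gamma_n'(P)$ gives

$$\langle m,\zeta\gamma_n'(P)\rangle\le\int_Q\gamma_n(P)(\zeta_t-\Delta\zeta).$$

This is immediate for Neumann data in $L^2$, and it extends to $m\in X$ by Lemma 4.1 and (V2). The right side is $O(1/n)$, and $\gamma_n'(P)=1$ on $K$. Hence $\int\zeta\chi\,d\lambda\le\|m_0\|_\infty\int_\Sigma\zeta$. Every nonnegative element of $C_c^\infty(\Sigma)$ is the trace of such a $\zeta$, so the lemma follows. □

Let $T_U$ be the closure in $X$ of the cone $\bigcup_{s\ge0}s(U_{ad}-\bar u)$. It contains every $w_u$, and it is invariant under multiplication by nonnegative elements of $\mathcal H$. The next theorem says that the control constraints have no curvature in $X$.

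THEOREM 5.3. *Assume* (R) *and* (L). *There are numbers $s_k>0$ with $s_k\to0$ such that, for every $h\in T_U$ supported in $Z$, there are $h_k\in L^\infty(\Sigma)$ with*

$$\bar u+s_kh_k\in U_{ad},\qquad\|s_kh_k\|_\infty\to0,\qquad h_k\to h\ \text{ in }X,\qquad\int_\Sigma|\phi h_k|=o(s_k).$$

*Proof.* Choose a smooth $\chi$ with values in $[0,1]$, supported in $O$ and equal to $1$ near $K$. Set $\theta=(1-\chi)\bar u+\chi/2$. By Theorem 5.1, $\theta$ belongs locally to $V$, and we take it quasi-continuous. We have

$$0\le\theta\le C\bar u,\qquad0\le1-\theta\le C(1-\bar u),\qquad\bar u=\theta\ \text{ a.e. on }\{\theta=0\}\cup\{\theta=1\}.\tag{5.3}$$

*Step 1. Choice of the scales.* Cover $\Sigma$ by countably many compact sets $D_i$, each contained in a chart. Let $\mathcal M$ be the set of nonnegative $m\in X$ supported in one of the sets $D_i\cap Z$. Let $\{m^j\}$ be a countable dense subset of $\mathcal M$.

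For $m\in\mathcal M$ and small $r$, let $m_r$ be its convolution, in the chart, with a nonnegative mollifier $\varphi$ at parabolic scale $r$. Then $m_r\to m$ in $X$. Since
$$\int_0^1|\hat\varphi(r\xi,r^2\tau)|^2dr\le C\,\Pi^{-1},$$
Plancherel's theorem shows that $r\mapsto\|m_r\|_{L^2}^2$ is integrable near $0$. Put $m_r=0$ for the remaining $r\in(0,1)$. For suitable $c_j>0$, the function

$$M(r)=1+\sum_jc_j\|m^j_r\|_{L^2}^2$$

is integrable on $(0,1)$. On the other hand, $\int_0^1dr/\omega(r)=\infty$. Hence there are $r_k\to0$ such that

$$\varepsilon_k^3:=\omega(r_k)M(r_k)\to0.$$

Define $s_k=\omega(r_k)/\varepsilon_k$ and $R_k=M(r_k)/\varepsilon_k$. Then $s_k\le\varepsilon_k^2$ and $s_kR_k=\varepsilon_k$.

*Step 2. A cone of approximable directions.* Put

$$\delta_k(h)=\inf\Big\{\|h'-h\|_X+\varepsilon:\ \varepsilon\ge0,\ \ s_kh'\in\varepsilon(U_{ad}-\bar u),\ \int_\Sigma|\phi h'|\le\varepsilon s_k\Big\}.$$

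Each $\delta_k$ is sublinear, and $\delta_k(h)\le\|h\|_X$. Therefore $\mathcal D=\{h\in X:\delta_k(h)\to0\}$ is a closed convex cone. Its elements have the approximations required in the theorem.

We claim that $(1-\theta)m\in\mathcal D$ and $-\theta m\in\mathcal D$ for all $m\in\mathcal M$. First let $m=m^j$, and take

$$h_k=(1-\theta)\min\{m_{r_k},R_k\}.$$

By (5.3), $s_kh_k\in C\varepsilon_k(U_{ad}-\bar u)$. The support of $h_k$ lies within distance $Cr_k$ of $Z$, so Lemma 4.2(iv) gives
$$\int_\Sigma|\phi h_k|\le C\omega(r_k)=C\varepsilon_ks_k.$$
The truncation removes a mass of at most $\|m_{r_k}\|_{L^2}^2/R_k\le\varepsilon_k/c_j$. For $\zeta\in C_c^\infty(\Sigma)$ we have $(1-\theta)\zeta\in V$, and consequently $\int h_k\zeta\to\langle m,(1-\theta)\zeta\rangle$. Lemma 2.1 now shows that $h_k\to(1-\theta)m$ in $X$.

Thus $(1-\theta)m^j\in\mathcal D$. A second application of Lemma 2.1 extends this to all $m\in\mathcal M$. The proof for $-\theta m$ is the same.

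*Step 3. Duality.* Let $h\in T_U$ be supported in $Z$, and let $\zeta\in V$ be nonpositive on $\mathcal D$. By the bipolar theorem, it suffices to show that $\langle h,\zeta\rangle\le0$. Step 2 and (V3) give

$$(1-\theta)\zeta\le0\le\theta\zeta\quad\text{q.e. on }Z\cap\Sigma.\tag{5.4}$$

Only (5.4) is used below. It is preserved by truncation and by multiplication with nonnegative cut-off functions of time. We may therefore assume that $\zeta$ is bounded and has compact support in $\Sigma$. Write $\zeta=\zeta_0+\zeta_1$, where

$$\zeta_0=(1-\theta)\zeta^+-\theta\zeta^-,\qquad\zeta_1=\theta\zeta^+-(1-\theta)\zeta^-.$$

Both functions belong to $V$. By (5.4), $\zeta_0=0$ q.e. on $Z\cap\Sigma$, so $\langle h,\zeta_0\rangle=0$ by (V3).

At almost every point where $\zeta_1>0$, we have $\theta>0$ and $\zeta>0$. If the point belongs to $Z$, then (5.4) gives $\theta=1$, and hence $\bar u=1$. If it does not, then $\bar u\in\{0,1\}$ by (3.3), and (5.3) again gives $\bar u=1$. In the same way, $\bar u=0$ a.e. where $\zeta_1<0$. Thus $\zeta_1(u-\bar u)\le0$ for all $u\in U_{ad}$, and $\langle h,\zeta_1\rangle\le0$. □

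To restore the state constraint we need a local comparison principle.

LEMMA 5.4. *Let $O'$ be relatively open in $\Gamma\times(0,T]$, let $K'\subset O'$ be compact, and let $\varepsilon'>0$. There is $\delta'>0$ with the following property. Suppose that $v\in W(0,T)\cap C(\overline Q)$, that $v_t-\Delta v$ and $\partial_\nu v$ are bounded, and that*

$$v\le\delta',\qquad v_t-\Delta v\le\delta',\qquad\partial_\nu v\le-\varepsilon'\ \text{ a.e. on }O'\cap\{v>0\}.$$

*Then $v\le0$ on $K'$.*

*Proof.* Choose $r\in(0,1)$ such that, for every $(x_0,t_0)\in K'$, we have $t_0>r^2$ and
$$\{(x,t)\in\overline\Sigma:\ t\le t_0,\ |x-x_0|^2+t_0-t\le r^2\}\subset O'.$$
Let $a\ge0$ solve $-\Delta a=2N+2$ with $a|_\Gamma=0$, and put
$$\gamma=c_0\big(|x-x_0|^2+t_0-t+a(x)\big).$$
Choose $c_0>0$, independently of $(x_0,t_0)$, so that $|\partial_\nu\gamma|\le\varepsilon'$, and take $\delta'=c_0r^2$.

Then $\gamma_t-\Delta\gamma=c_0\ge\delta'$ and $v(0)\le\gamma(0)$. Boundary points with $t\le t_0$ and $v>\gamma$ belong to $O'\cap\{v>0\}$, so $\partial_\nu(v-\gamma)\le0$ there. Testing with $(v-\gamma)^+$ gives $v\le\gamma$ for $t\le t_0$. In particular, $v(x_0,t_0)\le0$. □

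## 6. Second order conditions

Let $T_Y$ be the closure in $V$ of $\{\zeta\in V:\zeta\le n(\psi-\bar y)\text{ for some }n\in\mathbb N\}$. The *critical cone* is

$$\mathcal C=\{w\in T_U:\ \operatorname{supp}w\subset Z,\ \ z_w|_\Sigma\in T_Y,\ \ \ell(w)\le0\}.$$

The second order condition is

**(SSC)** $\quad\mathcal Q(w)>0$ for all $w\in\mathcal C\setminus\{0\}$.

We compare it with the growth inequality

$$J(u)\ge J(\bar u)+\frac\sigma2\|y_u-\bar y\|_E^2.\tag{6.1}$$

We speak of *strong quadratic growth* if, for some $\sigma,\varrho>0$, (6.1) holds for all feasible $u$ with $\|y_u-\bar y\|_\infty<\varrho$. We speak of *weak quadratic growth* if the neighbourhood is instead $\|u-\bar u\|_\infty<\varrho$. By Lemma 4.2(i), strong growth implies growth in an $L^2$-neighbourhood of $\bar u$, and hence weak growth.

### 6.1. Sufficiency

THEOREM 6.1. *Assume* (A1)–(A3), *and let $\bar u$ be stationary. If* (B), (L) *and* (SSC) *hold, then $\bar u$ has strong quadratic growth.*

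*Proof.* Otherwise there are feasible controls $u_k$ such that $e_k=e_{u_k}$ tends to zero uniformly and
$$J(u_k)-J(\bar u)<\tfrac1k\|e_k\|_E^2.$$
Put $\tau_k=\|w_{u_k}\|_X>0$ and $\hat w_k=w_{u_k}/\tau_k$. Applying (4.2) to (3.1) shows that $\tau_k\to0$. After passing to a subsequence, $\hat w_k\rightharpoonup w$ in $X$.

By (4.5), $e_k/\tau_k\rightharpoonup z_w$ in $V$. The cones $T_U$ and $T_Y$ are weakly closed, so $w\in T_U$ and $z_w|_\Sigma\in T_Y$. By (4.6), $\ell(w)\le0$.

Since $\mathcal L(u_k)\le J(u_k)$ and $\mathcal L(\bar u)=J(\bar u)$, inequality (4.9) gives

$$\frac1{\tau_k}\int_\Sigma|\phi\hat w_k|+\tilde{\mathcal Q}(\hat w_k)\le o(1).\tag{6.2}$$

Thus $\int|\phi\hat w_k|\to0$, which implies $\operatorname{supp}w\subset Z$. Hence $w\in\mathcal C$.

By (4.8) and the compactness in Lemma 4.1, $\tilde{\mathcal Q}$ is weakly sequentially lower semicontinuous. Therefore $\mathcal Q(w)=\tilde{\mathcal Q}(w)\le0$, and (SSC) gives $w=0$. But then $z_{\hat w_k}\to0$ in $L^2(Q)$, and (4.8) yields $\liminf\tilde{\mathcal Q}(\hat w_k)\ge c$. This contradicts (6.2). □

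### 6.2. Necessity

THEOREM 6.2. *Assume* (A1)–(A3), *let $\bar u$ be stationary, and let* (R) *and* (L) *hold. Suppose that, for some $\sigma\ge0$ and $\varrho>0$, inequality* (6.1) *holds for all feasible $u$ with $\|u-\bar u\|_\infty<\varrho$. Then*

$$\mathcal Q(w)\ge\sigma\|z_w\|_E^2\quad\text{for all }w\in\mathcal C.\tag{6.3}$$

*Proof.* Let $K_+\subset K$ be a Borel set on which the density of $\lambda$ is positive and outside which it vanishes.

*Step 1. Reduction.* We show that it suffices to prove the inequality in (6.3) for $w\in T_U$ supported in $Z$ such that, for some $n\in\mathbb N$ and $\delta>0$,

$$z_w\le n(\psi-\bar y)\ \text{ a.e. on }O,\qquad z_w=0\ \text{ a.e. on }S:=K_+\cup(O\cap\{t>T-2\delta\}).\tag{6.4}$$

Let $w\in\mathcal C$. Then $\langle w,\phi\rangle\ge0$, and (5.2) gives $\langle\lambda,z_w\rangle\ge0$. Since $z_w\le0$ a.e. on $K$, it follows that $z_w=0$ a.e. on $K_+$.

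Choose $\zeta_j\to z_w$ in $V$ with $\zeta_j\le n_j(\psi-\bar y)$. The function
$$\zeta=1_{\{t<T-2\delta\}}\min\{z_w,\zeta_j^+\}$$
has both properties in (6.4). By (V1) and (V2), it is arbitrarily close to $z_w$ in $V$ when $j$ is large and $\delta$ is small.

Let $X_O$ be the closure of $L^2(O)$ in $X$. By (R), its elements belong to $T_U$ and are supported in $Z$. By (4.3) and the Lax–Milgram lemma, there is $v\in X_O$ such that

$$\langle v',\pi z_v\rangle=\langle v',\pi(\zeta-z_w)\rangle\quad\text{for all }v'\in X_O.$$

Then $z_{w+v}=\zeta$ a.e. on $O$, and $\|v\|_X\le C\|\zeta-z_w\|_V$. Both sides of (6.3) are continuous on $X$, so the reduction is proved.

*Step 2. A feedback correction.* Let $w$ be as in (6.4), and write $z=z_w$. Apply Theorem 5.3 to $h=w/\bar b_1$. Fix $\varepsilon>0$ with $2\varepsilon<\min\{\varepsilon_0,\varrho\}$. Put $\psi_\vartheta=\vartheta(\psi-\bar y)$, where $\vartheta\in(0,1)$ is independent of $k$ and will be chosen in Step 4.

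Let $H$ be the Heaviside graph: $H(s)=\{0\}$ for $s<0$, $H(0)=[0,1]$, and $H(s)=\{1\}$ for $s>0$. For large $k$ we seek

$$u_k=\bar u+s_kh_k+v_k,\qquad v_k\in\varepsilon1_SH(-e_k)-\varepsilon1_OH(e_k-\psi_\vartheta)\ \text{ a.e.},\qquad e_k=e_{u_k}.\tag{6.5}$$

The set $\{v:|v|\le\varepsilon1_O\}$ is convex and weakly compact in $L^2(\Sigma)$. For large $k$, each of its elements gives a control $\bar u+s_kh_k+v$ in $U_{ad}$. Assign to $v$ the set of measurable selections of the right side of the inclusion, evaluated at the corresponding state. This map has nonempty convex values in the same set. Its graph is weakly closed, by Lemma 4.2(i) and the upper semicontinuity of $H$. The Kakutani–Fan–Glicksberg theorem gives a solution of (6.5). For large $k$ it satisfies $\|u_k-\bar u\|_\infty<\varrho$.

Since $\psi_\vartheta\ge0$ on $\Sigma$, we have $v_ke_k\le0$. Once $ns_k\le\vartheta$, (6.4) also gives

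$$v_k(e_k-s_kz)\le-\varepsilon1_S\,e_k^-\quad\text{a.e. on }\Sigma.\tag{6.6}$$

*Step 3. Size of the correction.* Apply (4.2) to (3.1), and discard the nonpositive term containing $v_ke_k$. This gives $\|e_k\|_E^2\le Cs_k\|h_k\|_X\|e_k\|_V$, so $\|e_k\|_E\le Cs_k$. The $e_k$ are uniformly log-Lipschitz. Hence they tend to zero uniformly, and their traces tend to zero in $\mathcal H$.

Put $\tilde v_k=b_1(\cdot,y_{u_k})v_k$. By (V1) and (4.5),

$$w_{u_k}=s_kw+\tilde v_k+o(s_k)\ \text{ in }X,\qquad e_k=s_kz+z_{\tilde v_k}+o(s_k)\ \text{ in }V.$$

Now (4.3) and (6.6) yield

$$c\|\tilde v_k\|_X^2\le\int_\Sigma\pi\tilde v_k(e_k-s_kz)+o(s_k)\|\tilde v_k\|_X\le-c\,\varepsilon\int_Se_k^-+o(s_k)\|\tilde v_k\|_X.$$

Consequently $\|\tilde v_k\|_X=o(s_k)$, and

$$w_{u_k}/s_k\to w\ \text{ in }X,\qquad\int_Se_k^-=o(s_k^2).\tag{6.7}$$

*Step 4. Feasibility.* Let $K'\subset O$ be a compact neighbourhood of $K$ in $\overline\Sigma$, and consider $v=e_k-\psi_\vartheta$. Both $v$ and $v_t-\Delta v$ are bounded by $C(\|e_k\|_\infty+\vartheta)$. On $O\cap\{v>0\}$ we have $v_k=-\varepsilon$, and therefore

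$$\partial_\nu v\le-\varepsilon\inf b_1+C\big(\|s_kh_k\|_\infty+\|e_k\|_\infty+\vartheta\big).$$

These constants do not depend on $\vartheta$ or $k$. We can thus fix $\vartheta$ so small that Lemma 5.4, with $\varepsilon'=\frac\varepsilon2\inf b_1$, applies for all large $k$. It gives $e_k\le\psi_\vartheta\le\psi-\bar y$ on $K'$. On $\overline\Sigma\setminus K'$, the function $\psi-\bar y$ has a positive lower bound. Hence $u_k$ is feasible for large $k$.

On $O\cap\{t>T-2\delta\}\cap\{e_k<0\}$ we have $v_k=\varepsilon$. Applying Lemma 5.4 to $-e_k$, we find that $e_k\ge0$ on $K\cap\{t\ge T-\delta\}$ for large $k$. Lemma 5.2 and (6.7) now imply

$$0\le-\int e_k\,d\lambda\le C_\delta\int_{K_+}e_k^-=o(s_k^2).\tag{6.8}$$

*Step 5. Passage to the limit.* Since $\phi=0$ on $O$, Theorem 5.3 gives $\int\phi w_{u_k}=o(s_k^2)$. From (4.7), (6.7) and (6.8) we obtain

$$J(u_k)-J(\bar u)=\mathcal L(u_k)-\mathcal L(\bar u)-\int e_k\,d\lambda=\tfrac12s_k^2\mathcal Q(w)+o(s_k^2).$$

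By (4.5) and (6.7), $\|e_k\|_E/s_k\to\|z\|_E$. Dividing (6.1) by $s_k^2$ completes the proof. □

For $\sigma=0$, Theorem 6.2 is a necessary condition for local optimality. Combining the two theorems gives the main result.

COROLLARY 6.3. *Assume* (A1)–(A3), *let $\bar u$ be stationary, and let* (R) *and* (L) *hold. Then* (SSC), *strong quadratic growth and weak quadratic growth are equivalent.*

### 6.3. The sign condition

THEOREM 6.4. *Assume* (A1)–(A3), *let $\bar u$ be stationary, and let $K=\emptyset$. If $\bar u$ has strong quadratic growth, then $\kappa>0$ on $Z\cap\Sigma$. In particular, if $\phi$ has no zero on $\Gamma\times\{0,T\}$, then strong quadratic growth holds if and only if both* (L) *and* (SSC) *hold.*

*Proof.* Here $\mathcal L=J$, condition (R) holds, and all controls in $U_{ad}$ with states close to $\bar y$ are feasible. Strong growth therefore implies (4.10), so Theorem 5.1 applies.

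Fix $a\in Z\cap\Sigma$, and let $B_r\subset\Sigma$ be the parabolic ball of radius $r$ about $a$. We first find controls $u_r\ne\bar u$ in $U_{ad}$, equal to $\bar u$ outside $B_r$, such that

$$\int_\Sigma\phi w_{u_r}=o(\|w_{u_r}\|_X^2)\quad\text{as }r\to0.\tag{6.9}$$

If every $Z\cap B_r$ has positive measure, we change $\bar u$ only on this set. Then the integral vanishes.

Otherwise $\bar u\in\{0,1\}$ a.e. near $a$, and Theorem 5.1 shows that $\bar u$ is constant there. By local boundary regularity, $\bar y$ and $p$ are smooth near $a$. The function $\phi$ has one sign there and vanishes at $a$, so $|\phi|\le Cr^2$ on $B_r$. Take $u_r=1-\bar u$ on $B_r$. The integral in (6.9) is then $O(r^{N+3})$. A smooth bump of height one at scale $r$ has squared $V$-norm $O(r^N)$. Testing with it gives $\|u_r-\bar u\|_X^2\ge cr^{N+2}$, and (6.9) follows.

Put $\hat w_r=w_{u_r}/\|w_{u_r}\|_X$ and $z_r=z_{\hat w_r}$. Strong growth, (4.7) and (6.9) give
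$$\liminf_{r\to0}\mathcal Q(\hat w_r)>0.$$
The same bumps show that points are polar, so $\hat w_r\rightharpoonup0$ by (V3). Hence $z_r\to0$ in $L^2(Q)$, in $L^2(\Sigma)$, and uniformly on interior compact sets. Since $\hat w_r$ vanishes near $t=T$, we also have $z_r(T)\to0$ in $L^2(\Omega)$. Thus $\mathcal Q_0(z_r)\to0$.

Let $\chi_r$ be a cut-off function at scale $r$ that equals $1$ on $B_r$. Then $\|\chi_r(\kappa-\kappa(a))\|_{\mathcal H}\le Cr^{-3/4}\omega(r)\to0$. Consequently

$$\mathcal Q(\hat w_r)=2\kappa(a)\langle\hat w_r,z_r\rangle+o(1).$$

By (4.11) with a constant weight, $\langle\hat w_r,z_r\rangle>0$ for small $r$. Therefore $\kappa(a)>0$. The last assertion follows from Corollary 6.3. □

## 7. Applications and examples

### 7.1. Cooling at a fixed price

Consider the bilinear boundary condition

$$\partial_\nu y+v\,R(y)=0,\qquad0\le v\le v_b,$$

with control cost $c_0\int_\Sigma v$, where $c_0,v_b>0$. Suppose that $R(\bar y)>0$ and $R'(\bar y)>0$ on $\overline\Sigma$. This covers Newton's law $R=y-y_e$ and the Stefan–Boltzmann law $R=y^4-y_e^4$, provided $\bar y>y_e\ge0$.

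The substitution $v=v_b(1-u)$ gives $b_0=b_1=v_bR$ and $g_1=-c_0v_b$. Hence

$$\rho=-\frac{c_0}{R},\qquad\kappa=\frac{c_0R'(\bar y)}{R(\bar y)^2}>0.$$

Thus (L) holds for every positive price. Under (A1)–(A3) and (R), Corollary 6.3 characterizes quadratic growth. If the state constraint is inactive, (R) is automatic. In that case Theorem 5.1 also shows that a stationary control cannot be bang-bang unless it is constant on each component of $\Sigma$.

Condition (L) also holds for a Neumann control with cost $\int_\Sigma uy$. There $b_1=1$, $g_1=y$ and $\kappa=1$.

### 7.2. Critical directions that are not functions

This example shows that the critical cone cannot be replaced by its counterpart in $L^2$. Let $A\subset(0,T)$ be a compact set of measure zero, and let $a\ge0$ be a smooth function on $[0,T]$ with zero set $A$. For $k>0$, minimize

$$J(u)=\int_\Sigma u\,(a(t)+y)-\frac k2\int_Qy^2$$

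subject to $y_t=\Delta y$, $\partial_\nu y=u$, $y(0)=0$ and (2.2) with $\psi=1$.

The control $\bar u=0$ is stationary, with $K=\emptyset$, $p=0$, $\phi=a$ and $\kappa=1$. The switching set $\Gamma\times A$ is a null set, so the critical cone in $L^2$ is $\{0\}$.

The cone $\mathcal C$, however, consists of all nonnegative elements of $X$ supported in $\Gamma\times A$. It is nontrivial exactly when $A$ carries a nonzero measure $m\ge0$ in $H^{-1/4}(\mathbb R)$. For one implication, integrate over $\Gamma$. For the other, take $dS\otimes m$. The condition on $m$ is equivalent to

$$\iint|t-t'|^{-1/2}\,dm(t)\,dm(t')<\infty.$$

The second variation is $\mathcal Q(w)=2\langle w,z_w\rangle-k\|z_w\|^2_{L^2(Q)}$. Frostman's theorem and section 6 give two cases.

- If $A$ has Hausdorff dimension less than $1/2$, then $\mathcal C=\{0\}$. Hence $\bar u$ has strong quadratic growth for every $k$.
- If $A$ has Hausdorff dimension greater than $1/2$, as the middle-third Cantor set does, then $\mathcal Q$ takes negative values on $\mathcal C$ for large $k$. For such $k$, $\bar u$ is not even an $L^\infty$-local solution.

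In this example, local optimality is decided by critical directions that are singular measures.
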